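\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Ch}{Ch}

\begin{document}
\title{A stretched exponential limit to bias reduction for the Extreme Value Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the bias $\EX\hat\gamma-\gamma$ of an estimator of a positive extreme value index can be, uniformly over a Hall--Welsh class with second-order parameter $\rho<0$, given $n$ independent observations. Weighted sums of log-spacings, with fixed weights or integrable weights independent of the data, have worst-case bias at least of order $n^{2\rho}$. We construct a nonlinear estimator whose mean absolute error tends to zero and whose bias is at most $\exp(-cn^{\kappa_*})$, where $\kappa_*=|\rho|/(3|\rho|+2)$. The exponent is sharp: for large $n$, no estimator with polynomially bounded mean absolute error has worst-case bias below $\exp(-n^{\kappa_*}\log^2n)$. For $0<\kappa<\kappa_*$ we find, up to logarithmic factors, the least worst-case mean absolute error compatible with bias $\exp(-n^\kappa)$. The Hall--Welsh exponent $s=|\rho|/(2|\rho|+1)$ is retained exactly when $\kappa\le s^2$. The estimator uses the constants of the class, and its worst-case variance is necessarily very large.
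\end{abstract}

\section{\textbf{Introduction}}

Inference about rare events rests on the extreme value index (EVI), $\gamma$. When $\gamma>0$ the underlying distribution $F$ is of Pareto type, so that $\bar F(x):=1-F(x)=x^{-1/\gamma}\ell_F(x)$ with $\ell_F$ slowly varying. The unknown factor $\ell_F$ biases the usual estimators of $\gamma$, and much work has gone into reducing this bias. Here we study how far the reduction can go.

Let $X_1,\dots,X_n$ be independent with distribution $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. The estimator of \citet{hill} averages the first $k$ weighted log-spacings
\[
Z_j=j\log\left(X_{n-j+1,n}/X_{n-j,n}\right).
\]
Following \citet{beirlant} and \citet{fh}, one may reduce its bias by fitting the approximate regression model
\begin{equation}\label{erm}
Z_j\approx\gamma+b_{n,k}\Big(\frac{j}{k+1}\Big)^{-\rho}+\epsilon_j,\qquad 1\le j\le k .
\end{equation}
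\citet{ocran} fit \eqref{erm} by weighted least squares. They measure bias by the expectation $\EX\hat\gamma-\gamma$, which vanishes within the approximation \eqref{erm}. They also suggest that random weights might bring the asymptotic variance down to that of the Hill estimator. This raises the question of how close to zero $\EX\hat\gamma-\gamma$ can be in actual samples, for any weights or for any estimator at all. We use the standard uniform form of the second-order condition \citep{hw,ck}.

\medskip
\noindent\textbf{\textit{Assumption ($\mathcal H$):}} \textit{Fix $\beta=-\rho>0$, $A>0$, $0<\gamma_1<\gamma_2$ and $0<D_1<1<D_2$. The class $\mathcal H$ consists of the distributions on $(0,\infty)$ such that, for some $\gamma\in[\gamma_1,\gamma_2]$ and $D\in[D_1,D_2]$,}
\begin{equation}\label{class}
\big|\bar F(x)-Dx^{-1/\gamma}\big|\le Ax^{-(1+\beta)/\gamma},\qquad x\ge1 .
\end{equation}

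An estimator $T$ is a possibly randomised function of the sample which is integrable under every $F\in\mathcal H$. Its worst-case bias and mean absolute error are
\[
B(T)=\sup_{F\in\mathcal H}|\EX_FT-\gamma|,\qquad R(T)=\sup_{F\in\mathcal H}\EX_F|T-\gamma| .
\]
Two exponents occur throughout:
\[
s=\frac{\beta}{2\beta+1},\qquad \kappa_*=\frac{\beta}{3\beta+2}.
\]

Several lines of work bear on the question. First, \citet{hw} showed that the error cannot be of smaller order than $n^{-s}$; see also \citet{drees}, \citet{novak} and \citet{ck}. These results do not bound the bias separately. Second, reduced-bias methods such as that of \citet{caeiro} remove finitely many terms of an assumed expansion, and \citet{zhou} bounds what this costs for confidence sets. Exactly unbiased estimators are known in parametric families \citep{mcrobie}. Third, in many problems a small bias forces a large variance \citep{ds,low,dsh1}. Lastly, \citet{dsh2} study bias together with absolute deviation, and theirs is the closest work to ours. In the white noise model they prove that a bias of at most the minimax order forces a mean absolute deviation of at least that order. Their result does not say how small the bias can become.

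We show that the smallest bias compatible with $R(T)\to0$, or even with a polynomial bound on $R(T)$, is
\[
\exp\big(-n^{\kappa_*+o(1)}\big).
\]
Our study differs from the earlier ones in providing
\begin{itemize}
\item[i.] a consistent estimator whose bias is smaller than every power of $n$ under \eqref{class} alone, with no expansion of $\ell_F$, and
\item[ii.] lower bounds for all estimators which match it in the exponents of both the bias and the error.
\end{itemize}
We are not aware of an earlier result of either kind for the EVI.

Section~\ref{S2} constructs the estimator and proves the main result, Theorem~\ref{main}. Section~\ref{S3} compares it with other classes of estimators and returns to random weights. Section~\ref{S4} concludes.

\section{\textbf{Materials and Methods}}\label{S2}

We write $\alpha=1/\gamma$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the constants defining $\mathcal H$ and may change from line to line. The target bias is written as $e^{-L}$, and we put
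\[
\delta_n(L)=(L/n)^{\beta/(1+\beta)} .
\]

\subsection{The proposed estimator}

The idea is to read $\gamma$ off excesses that lie so far out that their law is exponential up to an error $e^{-L}$. Such excesses are very rare. We must therefore estimate the reciprocal of their probability almost without bias, while keeping the first absolute moment under control.

As in \citet{dpr} and \citet{paulauskas}, we use the two largest values in a block. Put $Y_i=\max(\log X_i,0)$, and let $Z^{(m)}$ be the difference between the largest and the second largest of $Y_1,\dots,Y_m$, $m\ge2$.

\begin{lemma}\label{block}
For $F\in\mathcal H$ there are numbers $d_m=1+O(m^{-\beta})$ such that
\[
\prob(Z^{(m)}>z)=d_me^{-\alpha z}+O\big(m^{-\beta}e^{-\alpha(1+\beta)z}\big),\qquad z\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{block}]
Let $\bar G(y)=\bar F(e^y)$ and $M=\max_{i<m}Y_i$. Then $\prob(Z^{(m)}>z)=m\EX\bar G(M+z)$. We may write $M=\inf\{y\ge0:\bar G(y)\le V\}$, where $V$ is the minimum of $m-1$ uniform variables. By \eqref{class} and monotonicity, $\bar G(y)\ge ce^{-\alpha y}$ for all $y\ge0$. Hence $e^{-\alpha M}\le CV$.

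If $M>0$, then $\bar G(M)\le V\le\bar G(M-)$, and \eqref{class} gives $|De^{-\alpha M}-V|\le CV^{1+\beta}$. If $M=0$, then $V\ge c$ and the same bound is trivial. Now $\EX V=1/m$ and $\EX V^{1+\beta}\le Cm^{-1-\beta}$. The lemma follows from \eqref{class} with $d_m=mD\EX e^{-\alpha M}$.
\end{proof}

Write $p_m=\prob(Z^{(m)}>1)=e^{-a_m}$. There is a constant $C_0\ge1$ such that, for all large $m$,
\begin{equation}\label{proxy}
|a_m-\alpha|+|\log d_m|\le C_0m^{-\beta},\qquad c\le p_m\le1-c .
\end{equation}

We also need accurate approximations of $1/w$ and $\log w$ with bounded coefficients. For a Laurent polynomial $P(w)=\sum_jb_jw^j$, let $|P|(w)=\sum_j|b_j|w^j$. The relation between degree $L^2$ and accuracy $e^{-L}$ in the next lemma is familiar from \citet{bek}.

\begin{lemma}\label{poly}
Let $L\ge3$, $H=\log L$ and $w>0$.
\begin{itemize}
\item[i.] There are real polynomials $P,Q$ of degree at most $L^2$ such that, for $|\log w|\le1/L$,
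\[
|P(w)-1/w|+|Q(w)-\log w|\le Ce^{-L},\qquad |P|(w)+|Q|(w)\le C .
\]
\item[ii.] There is a real Laurent polynomial $S$ with exponents in $[-LH,LH]$ such that, for $|\log w|\le1/H$,
\[
|S(w)-\log w|\le Ce^{-L},\qquad |S|(w)\le C .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{poly}]
i. Let $r=e^{2/L}$ and $g(w)=\exp\{-4/(r-w)\}=\sum_{j\ge0}g_jw^j$. Since $|g|\le1$ in the disc $|w|<r$, Parseval's identity gives $\sum g_j^2r^{2j}\le1$. Also $g_0\ge e^{-4}$ and $\int_0^1g\ge e^{-8}/2$. For $|\log w|\le1/L$ we have $0<r-w\le4/L$, so $0<g(w)\le e^{-L}$. On this interval, therefore,
\begin{align}
\frac{1}{\int_0^1g}\sum_{j\ge0}\frac{g_jw^j}{j+1}&=\frac{\int_0^wg}{w\int_0^1g}=\frac1w+O(e^{-L}),\nonumber\\
-\frac1{g_0}\sum_{j\ne0}\frac{g_j(w^j-1)}{j}&=\int_1^w\Big(1-\frac{g(u)}{g_0}\Big)\frac{du}{u}=\log w+O(e^{-L}).\label{logser}
\end{align}
By the Cauchy--Schwarz inequality, $\sum_{j\ge0}|g_j|r^j/(j+1)\le C$. Moreover $\max(w^j,1)\le r^je^{-j/L}$. Dropping the terms with $j>L^2$ thus costs $O(e^{-L})$ and gives $P$ and $Q$.

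ii. On the strip $|\re v|<\pi/H$ define
\[
h(v)=\sum_{j\in\mathbb Z}\sec\Big(\frac H2(v+2\pi ij)\Big),\qquad g(e^v)=\exp\{-Lh(v)\}=\sum_{j\in\mathbb Z}g_je^{jv}.
\]
The first series converges locally uniformly and has period $2\pi i$. Each of its terms has positive real part, because $\re\sec(x+iy)=\cos x\cosh y/|\cos(x+iy)|^2$. Hence $|g|\le1$, and $\sum|g_j|^2r^{2|j|}\le2$ with $r=e^{2/H}$.

For real $v$, the number $h(v)$ is real and at least $1$. So the $g_j$ are real and $0<g(e^v)\le e^{-L}$. On the unit circle $g$ is positive. For $2\le|\varphi|\le\pi$ we have $h(i\varphi)\le2\sum_je^{-H(2+|j|)/2}\le C/L$. Thus $g_0$, the mean of $g$ over the circle, is at least $c$. Now use \eqref{logser} with this $g$, and drop the terms with $|j|>LH$ as in part i.
\end{proof}

Suppose for the moment that the sequence of observations is infinite. We read it in consecutive blocks. Each of the following \emph{basic variables}, and each copy of one, is computed from fresh blocks, so that they are all independent. For blocks of size $m$ they are:
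\begin{itemize}
\item $\mathbf 1\{Z^{(m)}>j\}$ and $(Z^{(m)}-j)_+$ for $j\ge1$; in particular $I_m=\mathbf 1\{Z^{(m)}>1\}$, which has mean $e^{-a_m}$;
\item the number $N_m$ of blocks read up to and including the first with $Z^{(m)}>1$, which has mean $e^{a_m}$;
\item $\Theta_m=N_m'\int_0^1\prod_{i=1}^{N_m-1}(1-u/i)\,du$, where $N'_m$ is an independent waiting time for a block with $Z^{(m)}\le1$.
\end{itemize}
By the binomial series, the product in $\Theta_m$ has mean $p_m^u$; this device is known from Bernoulli factories \citep{mendo}. Consequently
\[
\EX\Theta_m=\frac1{1-p_m}\int_0^1p_m^u\,du=\frac1{a_m}.
\]

For a polynomial $P=\sum b_jw^j$ and independent copies $\xi_1,\xi_2,\dots$ of an integrable variable $\xi\ge0$, put $P[\xi]=\sum_jb_j\xi_1\cdots\xi_j$. Then
\begin{equation}\label{plug}
\EX P[\xi]=P(\EX\xi),\qquad \EX\big|P[\xi]\big|\le|P|(\EX\xi).
\end{equation}
For a Laurent polynomial we write $S[\xi,\xi']$ and use, for the negative powers, copies of a variable $\xi'\ge0$ with mean $1/\EX\xi$. Then \eqref{plug} still holds.

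With a small constant $\varepsilon>0$, to be fixed below, set
\[
m_1=\big\lceil n^{1/(2\beta+1)}\big\rceil,\quad m_2=\big\lceil(\varepsilon n/L)^{1/(1+\beta)}\big\rceil,\quad
J=\Big\lfloor\frac{m_1^\beta}{2C_0H}\Big\rfloor,\quad \Lambda=\Big\lfloor\frac{m_2^\beta}{4C_0L}\Big\rfloor .
\]
Let $\Pi_j$ denote a product of $j$ copies of $N_{m_2}$, and define
\[
U_1=\Pi_\Lambda\mathbf 1\{Z^{(m_2)}>\Lambda\},\quad U_2=\Pi_{2\Lambda}\mathbf 1\{Z^{(m_2)}>2\Lambda\},\quad U_3=\Pi_\Lambda(Z^{(m_2)}-\Lambda)_+ .
\]
Let $V^+$ be a product of $J$ copies of $N_{m_2}I_{m_1}$, and $V^-$ a product of $J$ copies of $N_{m_1}I_{m_2}$. Let $\bar\Theta$ be the average of $k=\lceil\varepsilon n/m_1\rceil$ copies of $\Theta_{m_1}$. With $P,Q,S$ from Lemma~\ref{poly}, put
\begin{equation}\label{est}
\Delta=\frac{Q[U_1]-Q[U_2]}{\Lambda}+\frac{S[V^+,V^-]}{J},\qquad
T^*=\bar\Theta-\Theta_{m_1}\cdot U_3P[U_1]\cdot\Delta .
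\end{equation}
Finally, let $\tau$ be the number of observations read. The proposed estimator is
\[
\hat\gamma_{n,L}=T^*\,\mathbf 1\{\tau\le n\}.
\]
It is a function of $X_1,\dots,X_n$, because $\tau$ is a stopping time.

\subsubsection{Properties of the proposed estimator}

\begin{theorem}\label{upper}
There are $\varepsilon,c,C>0$ such that, for all large $n$ and $\log n\le L\le cn^{\kappa_*}$,
\[
B(\hat\gamma_{n,L})\le Ce^{-L},\qquad R(\hat\gamma_{n,L})\le C\big\{n^{-s}\log L+L\,\delta_n(L)\big\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{upper}]
Whatever $\varepsilon$ is, $m_2$ is at least of order $n^{2/(3\beta+2)}$, so $m_1\le m_2$ for large $n$. Also $J\to\infty$. If $c$ is small enough in terms of $\varepsilon$, the condition $L\le cn^{\kappa_*}$ gives
\begin{equation}\label{far}
\Lambda\ge\gamma_2L/\beta,\qquad\text{and hence}\qquad e^{-\alpha\beta\Lambda}\le e^{-L}.
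\end{equation}

\emph{Bias and error of $T^*$.} Write $u_i=\EX U_i$. By Lemma~\ref{block} and \eqref{far},
\[
\log u_i=\log d_{m_2}+i\Lambda(a_{m_2}-\alpha)+O(e^{-L})\quad(i=1,2),\qquad u_3/u_1=\gamma+O(e^{-L}).
\]
By \eqref{proxy}, $|\log u_i|\le1/(2L)+O(e^{-L})\le1/L$ for $i=1,2$. Similarly $\log\EX V^\pm=\pm J(a_{m_2}-a_{m_1})$, and this has modulus at most $1/H$. Lemma~\ref{poly} and \eqref{plug} now give
\begin{align*}
\EX\Delta&=\alpha-a_{m_1}+O(e^{-L}), & \EX|\Delta|&\le C(\Lambda^{-1}+J^{-1}),\\
\EX\big(U_3P[U_1]\big)&=\gamma+O(e^{-L}), & \EX\big|U_3P[U_1]\big|&\le C .
\end{align*}
By independence,
\[
\EX T^*=\frac1{a_{m_1}}-\frac{\gamma(\alpha-a_{m_1})}{a_{m_1}}+O(e^{-L})=\gamma+O(e^{-L}).
\]
Since $\Theta_{m_1}$ has bounded variance,
\[
\EX|T^*-\gamma|\le C\big(k^{-1/2}+m_1^{-\beta}+J^{-1}+\Lambda^{-1}\big).
\]
For fixed $\varepsilon$ the first three terms are $O(n^{-s}\log L)$ and the last is $O(L\delta_n(L))$.

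\emph{Truncation.} In this step the constants do not depend on $\varepsilon$. The second term of $T^*$ involves
\[
K\le C(L^2\Lambda+LHJ)\le CLm_2^\beta\le C\varepsilon n/m_2
\]
basic variables. By Lemma~\ref{block} and \eqref{proxy}, each basic variable has bounded second moment, and the number $\nu$ of blocks it reads satisfies $\EX e^{t\nu}\le2$ for a constant $t>0$. The second term of $T^*$ is a linear combination of products of distinct basic variables, with a bounded sum of absolute coefficients. Hence $(\EX T^{*2})^{1/2}\le C^K$.

If $\tau>n$, one of the two terms of $T^*$ reads more than $n/2$ observations. For small $\varepsilon$, Markov's inequality gives
\[
\prob(\tau>n)\le2^ke^{-tn/(2m_1)}+2^Ke^{-tn/(2m_2)}\le2e^{-tn/(4m_2)} .
\]
Fix $\varepsilon$ so small that also $C^K\le e^{tn/(16m_2)}$. By the Cauchy--Schwarz inequality,
\[
\EX|T^*-\hat\gamma_{n,L}|\le2e^{-tn/(16m_2)}\le e^{-L}
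\]
for large $n$, because $n/(m_2L)\to\infty$. As $e^{-L}\le1/n$, both assertions follow.
\end{proof}

The origin of $\kappa_*$ can be seen in this proof. The polynomials need $L^2$ copies of $U_1$, and each copy needs at least of order $L$ blocks. The blocks must have size at least of order $L^{2/\beta}$ to keep $\log u_1$ within $1/L$ of zero. So $n$ must be at least of order $L^{3+2/\beta}$. We show next that no other construction does essentially better.

\subsection{The limit of bias reduction}

Let $R_n(L)=\inf\{R(T):B(T)\le e^{-L}\}$, where $T$ ranges over all estimators based on $n$ observations and $\inf\emptyset=\infty$.

\begin{theorem}\label{main}
Under Assumption ($\mathcal H$), each of the following holds for all large $n$.
\begin{itemize}
\item[i.] There is an estimator with $R(T)\le Cn^{-\kappa_*}$ and $B(T)\le\exp(-cn^{\kappa_*})$. Conversely, for fixed $a>0$, every estimator with $R(T)\le n^a$ has
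\[
B(T)>\exp(-n^{\kappa_*}\log^2n).
\]
\item[ii.] For fixed $0<\kappa<\kappa_*$,
\[
\frac{c\,n^{-e(\kappa)}}{\log^2n}\le R_n(n^\kappa)\le Cn^{-e(\kappa)}\log n,\qquad
e(\kappa)=\begin{cases}s,&\kappa\le s^2,\\[4pt] \dfrac{\beta-(2\beta+1)\kappa}{\beta+1},&\kappa>s^2.\end{cases}
\]
\item[iii.] For fixed $\kappa>\kappa_*$, we have $R_n(n^\kappa)\ge\exp(n^b)$ with some $b=b(\kappa,\beta)>0$.
\end{itemize}
\end{theorem}

Three lemmas are needed for the lower bounds. They continue the bias analytically in a parameter of the distribution. Complex-analytic bounds have been used in a related way for population recovery by \citet{psw}.

Our tool is the two-constants theorem \citep[Section~4.3]{ransford}. Let $\phi$ be analytic with $|\phi|\le M$ in a domain, and suppose that $\limsup|\phi|\le Me^{-b}$, $b\ge0$, on a part of the boundary which has harmonic measure $\omega$ at $z$. Then $|\phi(z)|\le Me^{-b\omega}$. In particular, if $|\phi|\le M$ on $\re z>x_0$ and $|\phi|\le Me^{-b}$ on $(x_0,x_0+d]$, then
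\begin{equation}\label{slit}
|\phi(x_0+x)|\le M\exp\Big(-b\min\Big\{1,\frac d{2x}\Big\}\Big),\qquad x>0 .
\end{equation}
Indeed, the map $z\mapsto\{(z-x_0)^2-d^2\}^{1/2}$ shows that the slit has harmonic measure $(2/\pi)\arcsin(d/x)$ at $x_0+x$ when $x>d$.

We make two reductions. Conditioning a randomised estimator on the sample preserves $B$ and does not increase $R$, so we take $T$ non-randomised. A power transformation of the data rescales $[\gamma_1,\gamma_2]$, $B$ and $R$ by a constant, so we assume $\gamma_1<1<\gamma_2$. A bias bound $e^{-L}$ then becomes $Ce^{-L}$.

For $0\le t_0\le t_1$, $z\in\mathbb C$ and $\eta\ge0$, let
\[
f_{z,\eta}(y)=\exp\{-y-z(y-t_0)_+-\eta(y-t_1)_+\},\qquad y\ge0 .
\]

\begin{lemma}\label{member}
There is $c_0\in(0,1/4]$ with the following property. If $z$ is real, $|z|\le c_0e^{-\beta t_0}$ and $0\le\eta\le c_0e^{-2\beta t_1}$, then the law under which $\log X$ has density proportional to $f_{z,\eta}$ belongs to $\mathcal H$, with $\gamma=1/(1+z+\eta)$. So does the law under which $\log X$ has survival function $f_{z,\eta}$.
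\end{lemma}

\begin{proof}[Proof of Lemma~\ref{member}]
Put $\alpha=1+z+\eta\in[3/4,3/2]$ and $D=e^{zt_0+\eta t_1}$. The assumptions give $|\alpha-1|t_0=O(c_0)$ and $D=1+O(c_0)$. We have $f_{z,\eta}(y)=De^{-\alpha y-\psi(y)}$, where $\psi(y)=z(t_0-y)_++\eta(t_1-y)_+$. Since $u_+\le e^{\alpha\beta u}/(\alpha\beta)$, it follows that $|\psi(y)|\le Cc_0e^{-\alpha\beta y}$. Thus
\[
|f_{z,\eta}(y)-De^{-\alpha y}|\le Cc_0e^{-\alpha(1+\beta)y}.
\]
For small $c_0$ this proves the second claim. The first follows on integrating, since $\int f_{z,\eta}=1+O(c_0)$.
\end{proof}

For $0<v\le1$, let $G_v$ be the law under which $\log X$ has survival function $f_{z,0}$, with $t_0=-\log v$ and $z=c_0v^\beta$. Let $G_0$ be the Pareto law with $\bar G_0(x)=1/x$. Direct integration gives $\chi^2(G_v,G_0)=vz^2/(1+2z)$, so
\begin{equation}\label{chi}
\chi^2(G_v^{\otimes n},G_0^{\otimes n})\le2nvz^2\qquad\text{if }nvz^2\le1 .
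\end{equation}
For $v=n^{-1/(2\beta+1)}$ the total variation distance is at most $1/2$, while the two indices differ by at least $4z/5$. This recovers the bound of \citet{hw}:
\begin{equation}\label{HW}
R(T)\ge cn^{-s}\quad\text{for every }T.
\end{equation}

In the next two lemmas $n$ is large, $\log^3n\le L\le n$, $B(T)\le Ce^{-L}$ and $\sigma=R(T)<\infty$. We put $\lambda=L/\log n$ and $t_0=\log n$, and regard $T$ as a function of $y_i=\log X_i$. Write
\[
\langle\varphi\rangle_{z,\eta}=\int_{(0,\infty)^n}\varphi\prod_{i=1}^nf_{z,\eta}(y_i)\,dy,\qquad
h_\eta(z)=\Big\langle T-\frac1{1+z+\eta}\Big\rangle_{z,\eta},
\]
and
\[
\mu(z)=\langle1\rangle_{z,0}=\Big(1-\frac{z}{n(1+z)}\Big)^n .
\]
The bias bound controls $h_\eta$ only on an interval of length of order $n^{-\beta}$. The first step extends this control to a much longer interval.

\begin{lemma}\label{spread}
There are $c_1,c_2>0$ such that, with $\delta=c_1\delta_n(\lambda)$, the following holds for all $t_1\ge t_0$ and $0\le\eta\le c_0e^{-2\beta t_1}$. The function $h_\eta$ is analytic on $\re z>-2\delta$, and
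\[
|h_\eta(x)|\le C(1+\sigma)e^{-c_2\lambda},\qquad 0\le x\le\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{spread}]
Take $c_1\le c_0/2$ and put $\delta_0=c_0n^{-\beta}$. For large $n$ we have $\delta_0<\delta\le c_0/2$. On $[-\delta_0,\delta_0]$, Lemma~\ref{member} applies and $\langle1\rangle_{z,\eta}\le e$. Hence $|h_\eta|\le Ce^{-L}$ there.

Define $t'\in[0,t_0]$ by $c_0e^{-\beta t'}=2\delta$. For $\re z\ge-2\delta$,
\[
|f_{z,\eta}(y)|\le\tilde f(y):=\exp\{-y+2\delta(y-t')_+\}.
\]
By Lemma~\ref{member}, $\tilde f$ is proportional to the density of $\log X$ under a member of $\mathcal H$. This domination proves analyticity, and continuity up to the boundary. Further,
\[
\Big(\int\tilde f\Big)^n\le\exp(4n\delta e^{-t'})\le\exp(Cn\delta^{1+1/\beta})\le e^{Cc_1\lambda}.
\]
Hence $|h_\eta(z)|\le(\sigma+3)e^{Cc_1\lambda}$ for $|z|\le2\delta$.

Consider the interior of the ellipse with foci $\pm\delta_0$ and semi-major axis $2\delta$, with the segment $[-\delta_0,\delta_0]$ removed. At $x\in(\delta_0,\delta]$ the segment has harmonic measure
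\[
1-\frac{\arcosh(x/\delta_0)}{\arcosh(2\delta/\delta_0)}\ge\frac{\log2}{\log(4\delta/\delta_0)}\ge\frac{\log2}{\log(2n^\beta)}\ge\frac{2c_2}{\log n},
\]
where $c_2$ depends only on $\beta$. The two-constants theorem gives
\[
|h_\eta(x)|\le C(1+\sigma)\exp(Cc_1\lambda-2c_2\lambda).
\]
It remains to choose $c_1$ with $Cc_1\le c_2$.
\end{proof}

\begin{lemma}\label{lower}
In the same setting,
\begin{itemize}
\item[i.] $\sigma\ge c\min\{1,\lambda\,\delta_n(\lambda)\}$;
\item[ii.] $\log\{n(2+\sigma)\}\ge c\lambda\sqrt{\delta_n(\lambda)}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lower}]
For $\re z\ge0$ we have $|f_{z,0}|\le f_{0,0}$. Hence $|\mu(z)|\le1$ and $|\langle T-1\rangle_{z,0}|\le\sigma$.

i. We may assume $\sigma\le1/8$. Since
\[
h_0(z)=\langle T-1\rangle_{z,0}+\frac{z}{1+z}\,\mu(z),
\]
the function $\phi(z)=h_0(z)/(z+\sigma)$ is bounded by $2$ on $\re z>0$. For $0\le x\le1$ we have $\mu(x)\ge1/2$, so $|h_0(x)|\ge x/4-\sigma$. In particular $|\phi(8\sigma)|\ge1/9$.

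By Lemma~\ref{spread}, \eqref{HW} and $\lambda\ge\log^2n$, we have $|\phi|\le2e^{-c_2\lambda/2}$ on $(0,\delta]$. Now \eqref{slit} gives
\[
\frac{c_2\lambda}{2}\min\Big\{1,\frac{\delta}{16\sigma}\Big\}\le\log18 .
\]
As $\lambda\to\infty$, it follows that $\sigma\ge c\lambda\delta$.

ii. We change the index far beyond the usual range of the sample. Let
\[
\theta=\frac{c_2\lambda}{8\beta},\qquad t_1=t_0+\theta,\qquad \eta=c_0e^{-2\beta t_1}=c_0n^{-2\beta}e^{-c_2\lambda/4},
\]
and put $\phi=(h_\eta-h_0)/\eta$. With $\Sigma=\sum_i(y_i-t_1)_+$,
\begin{equation}\label{split}
\phi(z)=\frac{\mu(z)}{(1+z)(1+z+\eta)}+\Big\langle\Big(T-\frac1{1+z+\eta}\Big)\frac{e^{-\eta\Sigma}-1}{\eta}\Big\rangle_{z,0}.
\end{equation}
The last integrand vanishes unless $\Sigma>0$, and in that case $\sum_i(y_i-t_0)_+\ge\Sigma+\theta$. So for $x=\re z>0$ the second term of \eqref{split} has modulus at most
\begin{equation}\label{decay}
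(\sigma+2)\sup_{u>0}ue^{-x(u+\theta)}\le(\sigma+2)e^{-x\theta}/x .
\end{equation}
Let $q=\log\{n(2+\sigma)\}$. Since $n\delta\to\infty$, \eqref{split} and \eqref{decay} give $|\phi|\le e^q$ on $\re z>\delta/2$. On $(\delta/2,\delta]$, Lemma~\ref{spread} gives
\[
|\phi|\le C(1+\sigma)n^{2\beta}e^{-3c_2\lambda/4}\le e^qe^{-c_2\lambda/2}.
\]
If $2q>\theta$, the claim holds because $\delta_n(\lambda)\le1$. Otherwise take $x=\delta/2+2q/\theta\le2$. At this point the first term of \eqref{split} is at least $1/48$, and \eqref{decay} is at most $e^{-q}\le1/n$. Thus $|\phi(x)|\ge1/50\ge e^{-q}$. By \eqref{slit} with $x_0=d=\delta/2$,
\[
\frac{c_2\lambda}{2}\min\Big\{1,\frac{\delta\theta}{8q}\Big\}\le2q .
\]
Therefore $q\ge c\lambda$ or $q^2\ge c\lambda^2\delta$. Either inequality implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $L=n^\kappa$,
\[
L\,\delta_n(L)=n^{-\{\beta-(2\beta+1)\kappa\}/(\beta+1)},\qquad L^2\delta_n(L)=n^{(3\beta+2)(\kappa-\kappa_*)/(\beta+1)} .
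\]
The first quantity equals $n^{-s}$ at $\kappa=s^2$ and $n^{-\kappa_*}$ at $\kappa=\kappa_*$. Note that $s^2<\kappa_*<s$.

The upper bounds in parts i and ii follow from Theorem~\ref{upper}, applied with $2L$ in place of $L$ to absorb the constant in the bias. The lower bound in part ii follows from \eqref{HW} and Lemma~\ref{lower}(i), since $\lambda\delta_n(\lambda)\ge L\delta_n(L)/\log^2n$.

For the converse in part i take $L=n^{\kappa_*}\log^2n$. Then
\[
\lambda\sqrt{\delta_n(\lambda)}=(\log n)^{(3\beta+2)/(2\beta+2)},
\]
which is of larger order than $\log n$. So Lemma~\ref{lower}(ii) excludes $R(T)\le n^a$ when $B(T)\le e^{-L}$. Part iii follows from the same lemma with $L=n^{\min(\kappa,1)}$.
\end{proof}

\section{\textbf{Results and Discussion}}\label{S3}

We now compare Theorem~\ref{main} with what is possible for narrower and for wider classes of estimators. Let $\Ch_n$ be the Chebyshev polynomial of degree $n$. We use its extremal property: a real polynomial $\pi$ of degree at most $n$ satisfies
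\begin{equation}\label{cheb}
|\pi(0)|\le\Ch_n\Big(\frac{b+a}{b-a}\Big)\max_{[a,b]}|\pi|,\qquad 0<a<b .
\end{equation}

\subsection{Weighted least squares and mean square error}

If the weights, $k$ and a working value of $\rho$ are chosen independently of the sample, the weighted least squares estimator is a linear combination of the $Z_j$. Part i below covers such estimators, however large their variance. Part ii covers data-dependent choices too. It is the usual bias--variance argument \citep{low,dsh1} and is included for comparison.

\begin{proposition}\label{linear}
Let $n\ge2$.
\begin{itemize}
\item[i.] If $T=\sum_{j<n}w_jZ_j$, where $(w_j)$ is integrable and independent of the sample, then $B(T)\ge cn^{2\rho}$.
\item[ii.] If $\sup_{F\in\mathcal H}\operatorname{Var}_FT\le M$, then $B(T)\ge c\{n(1+M)\}^{\rho}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{linear}]
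As before, assume $\gamma_1<1<\gamma_2$.

i. We may replace each $w_j$ by its mean. If $\log X\ge0$ has survival function $\bar G$, then $\EX Z_j=j\binom nj\int_0^\infty\bar G^j(1-\bar G)^{n-j}dy$. Put
\[
\pi(v)=\sum_{j<n}w_j\,j\binom nj\int_0^vu^{j-1}(1-u)^{n-j}\,du .
\]
This is a polynomial of degree at most $n$, and $\pi(0)=0$. Under $G_v$, where $\gamma=1/(1+c_0v^\beta)$, the substitution $u=\bar G(y)$ gives
\[
\EX T-\gamma=(1-\gamma)\{1-\pi(v)\}+\pi(1)-1 .
\]
Under $G_0$ the bias is $\pi(1)-1$. Hence $|1-\pi|\le CB(T)n^{2\beta}$ on $[n^{-2},1]$. For this interval the Chebyshev factor in \eqref{cheb} is at most $\{(n+1)/(n-1)\}^n\le9$. So $1=|1-\pi(0)|\le CB(T)n^{2\beta}$.

ii. Take $v=1/\{8n(1+M)\}$ and $z=c_0v^\beta$. By \eqref{chi} and the Cauchy--Schwarz inequality, the means of $T$ under $G_v$ and $G_0$ differ by at most $z/2$. The indices differ by at least $4z/5$.
\end{proof}

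By part ii, any estimator whose bias is smaller than every power of $n$ has worst-case variance larger than every power of $n$. This is why Theorem~\ref{main} is stated for the absolute error.

\subsection{Estimators with unrestricted error}

Without a bound on the error, the least bias can be found exactly when the range of $\gamma$ is not too wide. It is positive for every $n$, decays geometrically, and does not depend on $\rho$.

\begin{theorem}\label{exact}
Suppose that $A\ge D_2^{1+\beta}$. For every $n\ge1$,
\[
\inf_TB(T)\ge\frac{\gamma_2-\gamma_1}{2\Ch_n\big(\frac{D_2+D_1}{D_2-D_1}\big)} .
\]
Equality holds if $\gamma_2<(1+\beta)\gamma_1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{exact}]
Take $T$ non-randomised. For $0\le D\le D_2$ consider the law on $[1,\infty)$ with $\bar F(x)=D\min(1/D_2,x^{-1/\gamma})$ for $x\ge1$. It lies in $\mathcal H$ when $D\ge D_1$ and $\gamma\in[\gamma_1,\gamma_2]$. It is affine in $D$, and at $D=0$ it is the point mass at $1$. So $\EX T-\gamma$ is a polynomial in $D$ of degree at most $n$, with value $T(1,\dots,1)-\gamma$ at zero. Applying \eqref{cheb} on $[D_1,D_2]$, for $\gamma=\gamma_1$ and for $\gamma=\gamma_2$, proves the inequality.

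Now let $\gamma_2<(1+\beta)\gamma_1$, and choose $r$ with $e^{-(1+\beta)/\gamma_2}<r<e^{-1/\gamma_1}$. Put $\bar\gamma=(\gamma_1+\gamma_2)/2$, $g_1(w)=1$ and $g_2(w)=-1/\log w-\bar\gamma$. Let $\eta>0$. By Runge's theorem there are real polynomials $\sum_jb_{ij}w^j$, $i=1,2$, which are within $\eta$ of zero on $|w|\le r$ and within $\eta$ of $g_i$ on $[e^{-1/\gamma_1},e^{-1/\gamma_2}]$. Cauchy's estimates give $|b_{ij}|\le\eta r^{-j}$. By \eqref{class}, the statistics $\varphi_i(X)=\sum_jb_{ij}\mathbf 1\{X>e^j\}$ satisfy
\[
\EX\varphi_1(X)=D+O(\eta),\qquad \EX\varphi_2(X)=D(\gamma-\bar\gamma)+O(\eta).
\]
Define $q_1,\dots,q_n$ and $T$ by
\[
\sum_{j=1}^nq_jD^j=1-\frac{\Ch_n\big(\frac{D_2+D_1-2D}{D_2-D_1}\big)}{\Ch_n\big(\frac{D_2+D_1}{D_2-D_1}\big)},\qquad
T=\bar\gamma+\varphi_2(X_1)\sum_{j=1}^nq_j\prod_{i=2}^j\varphi_1(X_i).
\]
As $\eta\to0$, $\EX T$ tends to $\bar\gamma+(\gamma-\bar\gamma)\sum_jq_jD^j$ uniformly on $\mathcal H$. Since $|\Ch_n|\le1$ on $[-1,1]$, equality follows.
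\end{proof}

\subsection{A random weight that keeps the Hill variance}

The suggestion of \citet{ocran} can be realised in the following sense: a single random weight removes almost all of the bias of a given estimator and leaves its limit law unchanged.

\begin{corollary}\label{weight}
Fix $0<\kappa<\kappa_*$ and let $n'=\lfloor n/\log n\rfloor$. Let $T_n$ be computed from the first $n-2n'$ observations, with $R(T_n)$ bounded. There are a weight $W_n$ and an estimator $T_n'$, computed from the remaining observations, such that $\tilde T_n=(1-W_n)T_n+W_nT_n'$ satisfies, for large $n$,
\[
B(\tilde T_n)\le e^{-n^\kappa},\qquad R(\tilde T_n)\le CR(T_n)+o(1),\qquad \sup_{F\in\mathcal H}\prob_F(\tilde T_n\ne T_n)=o(1).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{weight}]
Use the construction of Section~\ref{S2} with sample size $n'$ and $L=2n^\kappa$. Compute $T_n'=\hat\gamma_{n',L}$ from one set of $n'$ observations. From the other set compute $W_n=U_1P[U_1]$, with independent factors, and replace it by zero if it reads more than $n'$ observations. The proof of Theorem~\ref{upper} gives $\EX W_n=1+O(e^{-L})$ and $\EX|W_n|\le C$. Also $\prob(W_n\ne0)\le\prob(Z^{(m_2)}>\Lambda)\le Ce^{-L/\beta}$. The claims follow by independence from
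\[
\tilde T_n-\gamma=(1-W_n)(T_n-\gamma)+W_n(T_n'-\gamma).\qedhere
\]
\end{proof}

For example, let $T_n$ be the Hill estimator capped at $2\gamma_2$, with $k\to\infty$ and $k=o(n^{2s})$. For each $F\in\mathcal H$ we have $\sqrt k(T_n-\gamma)\to_dN(0,\gamma^2)$ \citep{hall}. Then $\tilde T_n$ has the same limit law, and its bias is at most $e^{-n^\kappa}$. The correction acts on a rare event, so it does not improve the typical error. Here $\gamma^2$ is the variance of the limit law; the finite-sample variance is subject to Proposition~\ref{linear}(ii).

\subsection{Illustration and scope}

Table~\ref{T1} gives the exponents for classes $\mathcal H$ that contain the Burr and Fr\'echet distributions simulated by \citet{ocran}. Their Log-Gamma example has $\rho=0$ and is not covered.

\begin{table}[!htbp]
\caption{Exponents for some Pareto-type classes}\label{T1}
\centering
\begin{tabular}{llcccc}
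\hline
Distribution & $1-F(x)$ & $-\rho$ & $s$ & $s^2$ & $\kappa_*$\\ \hline
Burr & $(1+x^\tau)^{-\sqrt{10}}$ & $0.316$ & $0.194$ & $0.038$ & $0.107$\\
Burr & $(1+x^\tau)^{-\sqrt2}$ & $0.707$ & $0.293$ & $0.086$ & $0.172$\\
Fr\'echet & $1-\exp(-x^{-\alpha})$ & $1$ & $1/3$ & $1/9$ & $1/5$\\
Burr & $(1+x^\tau)^{-1/2}$ & $2$ & $2/5$ & $4/25$ & $1/4$\\ \hline
\end{tabular}
\end{table}

Consider $\rho=-1$. Bounded variance forces a bias of order at least $n^{-1}$, and linearity in the $Z_j$ forces a bias of order at least $n^{-2}$. A bias $\exp(-n^{\kappa})$ is compatible with mean absolute error $n^{-1/3}$, up to logarithms, until $\kappa=1/9$. As $\kappa$ rises towards $1/5$, the exponent of the error falls linearly to $1/5$. For $\kappa>1/5$ the error grows faster than every power of $n$.

These are statements about the worst case over $\mathcal H$, and not about any single distribution. The lower bounds in Theorem~\ref{main} and Proposition~\ref{linear} remain true if $\mathcal H$ is restricted to laws with an exact, non-zero second-order term. To see this, note that the laws in Lemma~\ref{member} are exactly Pareto beyond some point. Mix such a law, with a small weight $p$, with the Pareto law whose tail is $x^{-(1+\beta)/\gamma}$. For small $c_0$ the mixture lies in $\mathcal H$ and has an exact second-order term. Both $\EX T$ and $\EX|T-\gamma|$ are polynomials in $p$, so the bounds on them pass to the limit $p\to0$.

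\section{\textbf{Conclusion}}\label{S4}

We studied the finite-sample bias of estimators of a positive EVI over a Hall--Welsh class. No choice of integrable weights independent of the data takes the worst-case bias of a weighted sum of log-spacings below order $n^{2\rho}$. Nonlinear estimators can reach $\exp(-cn^{|\rho|/(3|\rho|+2)})$ and remain consistent in mean. This exponent cannot be increased unless the mean absolute error grows faster than every power of $n$.

Some questions remain. The two bounds in Theorem~\ref{main}(i) differ by a factor of order $\log^2n$ inside the exponential. Above $\kappa_*$ we have only a lower bound on the error. Finally, the construction needs the constants of the class, including $\rho$, and we do not know whether the same bounds can be attained adaptively.

\subsection*{Data Availability}
No data were used in this study.

\begin{thebibliography}{99}
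\bibitem[Beirlant et~al.(1999)]{beirlant} Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. \emph{Extremes}, 2:177--200.
\bibitem[Borwein et~al.(1999)]{bek} Borwein, P., Erd\'elyi, T. and K\'os, G. (1999). Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79:22--46.
\bibitem[Caeiro et~al.(2005)]{caeiro} Caeiro, F., Gomes, M.~I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. \emph{REVSTAT}, 3:113--136.
\bibitem[Carpentier and Kim(2015)]{ck} Carpentier, A. and Kim, A.~K.~H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica}, 25:1133--1144.
\bibitem[Davydov et~al.(2000)]{dpr} Davydov, Yu., Paulauskas, V. and Ra\v{c}kauskas, A. (2000). More on $p$-stable convex sets in Banach spaces. \emph{J. Theoret. Probab.}, 13:39--64.
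\bibitem[Derumigny and Schmidt-Hieber(2023a)]{dsh1} Derumigny, A. and Schmidt-Hieber, J. (2023a). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51:1510--1533.
\bibitem[Derumigny and Schmidt-Hieber(2023b)]{dsh2} Derumigny, A. and Schmidt-Hieber, J. (2023b). Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706.
\bibitem[Doss and Sethuraman(1989)]{ds} Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.}, 17:440--442.
\bibitem[Drees(2001)]{drees} Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.}, 29:266--294.
\bibitem[Feuerverger and Hall(1999)]{fh} Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.}, 27:760--781.
\bibitem[Hall(1982)]{hall} Hall, P. (1982). On some simple estimates of an exponent of regular variation. \emph{J. Roy. Statist. Soc. B}, 44:37--42.
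\bibitem[Hall and Welsh(1984)]{hw} Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084.
\bibitem[Hill(1975)]{hill} Hill, B.~M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.}, 3:1163--1174.
\bibitem[Low(1995)]{low} Low, M.~G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.}, 23:824--835.
\bibitem[McRobie(2013)]{mcrobie} McRobie, A. (2013). Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.
\bibitem[Mendo(2019)]{mendo} Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Process. Appl.}, 129:4366--4384.
\bibitem[Novak(2014)]{novak} Novak, S.~Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli}, 20:979--989.
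\bibitem[Ocran et~al.(2021)]{ocran} Ocran, E., Minkah, R. and Doku-Amponsah, K. (2021). A reduced-bias weighted least squares estimation of the extreme value index. arXiv:2110.08570.
\bibitem[Paulauskas(2003)]{paulauskas} Paulauskas, V. (2003). A new estimator for a tail index. \emph{Acta Appl. Math.}, 79:55--67.
\bibitem[Polyanskiy et~al.(2017)]{psw} Polyanskiy, Y., Suresh, A.~T. and Wu, Y. (2017). Sample complexity of population recovery. In \emph{Proceedings of the Conference on Learning Theory}.
\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem[Zhou(2026)]{zhou} Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{thebibliography}

\end{document}
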